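# An Optimal, Dimension-Independent Convergence Exponent for Bi-directional Motion Planning in Generic Free Spaces of Positive Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically-optimal planners converge slowly in high dimension, and growing two trees over uniform samples, as BFMT\* does, leaves the dimension in the exponent. This paper shows that bi-directional search can remove it. We consider Euclidean path length in free spaces of positive reach without cusps, with known regularity bounds, accessed only through yes/no collision checks of points. We give a deterministic anytime planner, Bi-directional Meeting-point Refinement (BMR\*), that returns a collision-free polygonal path and a lower bound on the globally optimal cost. Take any such problem in any fixed dimension $d$, and apply a small random warp from a suitable finite-dimensional family. Almost surely, the gap between the path cost and the lower bound is then $n^{-2+o(1)}$ after $n$ collision checks and arithmetic operations. The constants depend on $d$. Whenever the straight segment from start to goal is blocked, the exponent $2$ is optimal for polygonal paths. On the same generic blocked problems, the error of PRM\*, FMT\* and BFMT\* with $n$ uniform samples is at least of order $n^{-2/d}$ in probability.

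## I. Introduction

A motion planner is asymptotically optimal if the cost of its path tends to the optimum as its budget grows. PRM\*, RRT\* [2] and FMT\* [3] have this property. Their known quantitative guarantees, and those for deterministic samples [4], [5], have exponents that deteriorate with the dimension $d$ of the configuration space. Informed sampling [6] is much faster in the absence of obstacles, but its sampling region stops shrinking once an obstacle forces a detour. Global search has also been combined with local optimization [7], [8]. The rate proved in [8] is in the number of curve pieces and assumes an exhaustive search over a fine grid of initial curves.

Starek et al. [1] turned to bi-directional search for faster convergence. They proved that their planner BFMT\* is asymptotically optimal, and argued informally that two wavefronts save a factor of about $2^{d-1}$. This factor does not depend on the accuracy. It is natural to ask whether two wavefronts can improve the rate itself, and by how much.

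The closest results are due to Akian, Gaubert and Liu, who use the sum of cost-to-come and cost-to-go to prune nested grids. Their multilevel fast marching method [9] reaches error $\varepsilon$ in $\tilde O(\varepsilon^{-(d+1)/2})$ operations in typical smooth cases, assuming that near-optimal paths stay away from the boundary. Their max-plus method [10] has a dimension-independent exponent, with cost $O(C^d/\varepsilon)$. That bound assumes a convex state space, strongly concave and semiconvex value functions (for a maximization problem), and a unit-cost oracle for short-horizon problems.

Motion planning falls outside these hypotheses. Optimal paths run along obstacles, where the cost-to-come is semiconcave only with a fractional modulus [11], and the obstacles are known only through a collision checker.

*Statement of Contributions*: We work in the *regular* problems of Section II, whose free spaces have positive reach and no cusps. The dimension is fixed, and we count both collision checks and real arithmetic operations.

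1. We present BMR\* (Section III). It certifies an $\varepsilon$-optimal path with work $N_\varepsilon^4\,\varepsilon^{-1/2-o(1)}$, where $N_\varepsilon$ measures the overlap of the forward and backward wavefronts (Theorem 5). The key idea is to use meeting points of local queries as samples.
2. We prove that $N_\varepsilon$ stays bounded as $\varepsilon\to0$ for almost every small warp, from a finite-dimensional family, of *every* regular problem (Theorem 7). This gives the rate $n^{-2+o(1)}$.
3. We prove matching lower bounds on every regular problem whose straight-line solution is blocked (Theorem 8). One holds for polygonal paths. The other holds for certificates of any form, when the planner's regularity bounds have a factor-two slack. We also show that on blocked problems with bounded $N_\varepsilon$, uniform sampling cannot beat $n^{-2/d}$ (Corollary 9).

To our knowledge, this is the first optimal, dimension-independent exponent for certified global planning among curved obstacles. The pruning rule is that of [9], [10]. Covering numbers of near-optimal sets play a similar role in certified Lipschitz optimization [17]. Our constants are large and grow at least exponentially with $d$.

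## II. Problem Definition

Let the free space $X\subset\mathbb R^d$, $d\ge2$, be closed. Write $\delta(y)=\operatorname{dist}(y,X)$, and $B(x,r)$ for a closed ball. A *path* is a Lipschitz map from a compact interval to $\mathbb R^d$. It is *collision-free* if it lies in $X$, and *feasible* if it also joins $x_{\rm init}$ to $x_{\rm goal}$. Its length and energy are
$$J(\gamma)=\int|\dot\gamma|,\qquad E(\gamma)=\tfrac12\int|\dot\gamma|^2 .$$
Let $J(a,b)$ be the least length of a collision-free path from $a$ to $b$, and let $J^*=J(x_{\rm init},x_{\rm goal})$. A *geodesic* is a shortest collision-free path traversed at constant speed. It minimizes energy among collision-free paths with the same endpoints and time interval.

A problem $(X,x_{\rm init},x_{\rm goal})$ belongs to the class $\mathcal P(\rho,\theta,L)$ if:

- **(A1)** $X$ has reach at least $\rho$: each $y$ with $\delta(y)<\rho$ has a unique nearest point $\Pi y\in X$.
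- **(A2)** For $x\in X$ and $0<r\le\rho$, the set $X\cap B(x,r)$ contains a ball of radius $\theta r$.
- **(A3)** $1/L\le|x_{\rm goal}-x_{\rm init}|\le J^*\le L$.

A problem is *regular* if it belongs to such a class for some positive parameters. It is *blocked* if $J^*>|x_{\rm goal}-x_{\rm init}|$.

Conditions (A1) and (A2) hold for compact sets defined by finitely many $C^2$ inequalities, provided that at each boundary point some direction strictly decreases all active constraints. Overlapping obstacles and joint limits are therefore allowed. Sharp convex obstacle edges are not, but a safety margin rounds them. In a bounded space, the configurations with clearance at least $r$ satisfy both conditions unless $r$ is a critical value of the clearance function [13]. Semialgebraic obstacles have only finitely many such values [14].

We choose units so that $\rho=1$, and write $\mathcal P=\mathcal P(1,\theta,L)$.

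> **Certified optimal path planning problem:** Given $\theta$, $L$, the endpoints, and an oracle deciding whether a point lies in $X$, find a feasible path $\gamma$ and a number $\underline J\le J^*$ such that the *gap* $J(\gamma)-\underline J$ is at most $\varepsilon$.

*Work* is the number of oracle calls and real arithmetic operations. Unless stated otherwise, constants and $o(1)$ terms depend only on $d,\theta,L$, and $C$ denotes a constant that may change between occurrences.

Finally, stop the forward wavefront at cost $c\in[0,J^*]$, and let the backward wavefront advance by $h^2$ past first contact. The two regions overlap in the *lens*
$$\mathcal L(c,h)=\{x\in X:\ J(x_{\rm init},x)\le c,\ \ J(x,x_{\rm goal})\le J^*-c+h^2\}.$$
Let $N(h)$ be the maximum over $c$ of the number of balls of radius $h$ needed to cover $\mathcal L(c,h)$. Put
$$N_\varepsilon=\sup_{h\ge\sqrt\varepsilon}N(h),\qquad N_0=\sup_{h>0}N(h).$$
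Since lenses lie in $B(x_{\rm init},L)$, we always have $N_\varepsilon\le C\varepsilon^{-d/2}$ for $\varepsilon\le1$. The problem is *nondegenerate* if $N_0<\infty$.

## III. The BMR\* Algorithm

### A. High-level description

BFMT\* runs dynamic programming from both endpoints and stops when the trees meet. BMR\* completes both recursions on a small sample set. It discards each sample whose cost-to-come plus cost-to-go is too large, and resamples near the survivors at half the spacing.

If spacing $h$ gave cost error $O(h^2)$, the survivors would lie near lenses of parameter $O(h)$. On a nondegenerate problem, boundedly many samples would then suffice at every level. Ordinary samples do not give this error. Forcing a path that follows a round obstacle through a point at height $h$ above it adds length of order $h^{3/2}$.

BMR\* therefore uses lattice points only as endpoints of short auxiliary queries. Its samples are the *meeting points* of these queries, meaning the positions of their solutions at half time. We show that these points can be visited at an extra cost of $O(h^2)$.

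### B. Detailed description

The auxiliary queries and the edges between samples are handled by one subroutine, constructed in Section VII.

**Proposition 1 (Local planner).** *There are a constant $\tau\in(0,1/8]$ and a deterministic procedure* Connect$(a,b,\tau',h)$ *with the following property on $\mathcal P$. Let $a,b\in X$, $\tau'\in\{\tau,2\tau\}$, $|a-b|\le2\tau'$ and $0<h\le1$. With work $h^{-1-o(1)}$ as $h\to0$, the procedure returns a collision-free polygonal path $\gamma:[0,\tau']\to X$ from $a$ to $b$ such that*
$$E(\gamma)\le \frac{J(a,b)^2}{2\tau'}+h^2 .$$

Set $K=\lceil L/\tau\rceil$, $T=K\tau$ and $t_i=i\tau$. An optimal geodesic on $[0,T]$ has speed at most $1$ and energy $E^*=J^{*2}/(2T)$. Let $G_h=(\theta h/\sqrt d)\,\mathbb Z^d$. By (A2), every point of $X$ is within $h$ of $G_h\cap X$. The constant $C_0$ below comes from Lemma 4.

**Algorithm 1 (BMR\*).** Set $h=\tau/6$, $Z_0=S_0=\{x_{\rm init}\}$ and $Z_K=S_K=\{x_{\rm goal}\}$. For $0<i<K$, set $R_i=B(x_{\rm init},L)$. Repeat the following steps.

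1. For $0<i<K$, let $Z_i$ be the points of $G_h\cap X$ within distance $h$ of $R_i$.
2. For $0<i<K$, let $S_i$ be the positions at time $\tau$ of the paths Connect$(a,b,2\tau,h)$, over all $a\in Z_{i-1}$ and $b\in Z_{i+1}$ with $|a-b|\le4\tau$.
3. For $x\in S_i$ and $y\in S_{i+1}$ with $|x-y|\le2\tau$, add the directed edge Connect$(x,y,\tau,h)$, weighted by its energy.
4. Compute the cost-to-come $V^+$ and cost-to-go $V^-$ in this layered graph. Let $U=V^+(x_{\rm goal})$.
5. Report a path of weight $U$ and the bound $\underline J=\sqrt{2T\max\{U-C_0h^2,0\}}$.
6. Call $x\in S_i$ a *survivor* if $V^+(x)+V^-(x)\le U+C_0h^2$. Let $R_i$ be the union of the balls $B(x,3h)$ over the survivors in $S_i$. Halve $h$.

## IV. Convergence Rate of BMR\*

We first collect facts about geodesics. We then show that meeting points are second-order accurate, compare the reported cost with the optimum, and bound the work.

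### A. Geodesics in sets of positive reach

We use three facts from [12, Thm. 4.8] about sets of reach at least $1$. On $\{0<\delta<1\}$, the function $\delta$ is $C^1$, with gradient $\mathbf n(y)=(y-\Pi y)/\delta(y)$. For such $y$,
$$\mathbf n(y)\cdot(x-\Pi y)\le\tfrac12|x-\Pi y|^2\qquad\text{for all }x\in X.\tag{1}$$
On $\{\delta<1\}$,
$$|\Pi y-\Pi y'|\le\frac{|y-y'|}{1-\max\{\delta(y),\delta(y')\}}.\tag{2}$$
Consequently, a path $y$ with $\delta(y)\le1/2$ satisfies
$$E(\Pi y)\le\tfrac12\int|\dot y|^2(1-\delta(y))^{-2}\le\tfrac12\int|\dot y|^2\,(1+6\delta(y)).\tag{3}$$

The next lemma is essentially known [15], [16]. We prove it to fix constants.

**Lemma 2.** *Let $X$ have reach at least $1$, and let $\sigma$ be a geodesic of speed $\nu$.*

*(a) If $x,x'\in X$, $|x-x'|\le1$ and $s\in[0,1]$, then $\delta((1-s)x+sx')\le s(1-s)|x-x'|^2$ and $J(x,x')\le2|x-x'|$.*

*(b) The velocity $\dot\sigma$ is Lipschitz. At almost every time, $|\ddot\sigma|\le\nu^2$ and $\ddot\sigma\cdot(x-\sigma)\le\nu^2|x-\sigma|^2$ for all $x\in X$.*

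*(c) If $\gamma=\sigma+v$ is collision-free and has the same endpoints as $\sigma$, then*
$$E(\gamma)-E(\sigma)=\tfrac12\|\dot v\|_2^2-\int\ddot\sigma\cdot v\ \ge\ \tfrac12\|\dot v\|_2^2-\nu^2\|v\|_2^2 .$$
*If $J(\sigma)\le1$, the right side is at least $\frac14\|\dot v\|_2^2$.*

*Proof.* (a) Let $y=(1-s)x+sx'\notin X$. Averaging (1) over $x$ and $x'$ with weights $1-s$ and $s$ gives
$$2\delta(y)\le\delta(y)^2+s(1-s)|x-x'|^2.$$
Since $\delta(y)\le1/2$, the first claim follows. For the second, project the segment onto $X$ and use (2).

(b) Let $v$ be Lipschitz and vanish at both ends. Minimality and (3) give, as $s\downarrow0$,
$$0\le E(\Pi(\sigma+sv))-E(\sigma)\le s\int\dot\sigma\cdot\dot v+\nu^2\int\delta(\sigma+sv)+O(s^2).$$
The bound $\delta(\sigma+sv)\le s|v|$ shows that the distribution $\ddot\sigma$ is a function bounded by $\nu^2$. Now take $v=\chi\,(x-\sigma)$ with a test function $\chi\ge0$. Then $\delta(\sigma+sv)\le s\chi|x-\sigma|^2$, by (a) if $|x-\sigma|\le1$ and trivially otherwise. Letting $x$ range over a countable dense subset of $X$ proves the claim.

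(c) Integrate by parts and use (b). Wirtinger's inequality gives $\nu^2\|v\|_2^2\le\pi^{-2}J(\sigma)^2\|\dot v\|_2^2$. ∎

### B. Meeting points

**Lemma 3 (Second-order accuracy).** *Let $\sigma$ be a geodesic of speed at most $1$ on $I=[t-\tau,t+\tau]$, and let $h\le\tau/6$. Let $a,b\in X$ be within $h$ of its respective endpoints. Let $\gamma$ be the path* Connect$(a,b,2\tau,h)$*, shifted to $I$. Then $|\gamma-\sigma|\le3h$ on $I$. Moreover, there is a collision-free path $\sigma'$, equal to $\sigma$ outside $(t-\tau/2,t+\tau/2)$, with*
$$\sigma'(t)=\gamma(t),\qquad E(\sigma')\le E(\sigma)+Ch^2 .$$

*Proof.* Since $|a-b|\le4\tau$, the call is legitimate. A geodesic $\bar\gamma$ from $a$ to $b$ on $I$ has length at most $8\tau\le1$ and speed at most $4$. Lemma 2(c) gives $\|\dot\gamma-\dot{\bar\gamma}\|_2\le2h$. Hence $|\gamma-\bar\gamma|\le2h\sqrt{2\tau}\le h$.

Let $g=|\bar\gamma-\sigma|^2$. Applying Lemma 2(b) to both geodesics gives $\ddot g\ge-34g$. Since $g\le h^2$ at the ends of $I$,
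$$\max g\le h^2+17\tau^2\max g.$$
Thus $\max g\le4h^2$, which proves the first claim.

For the second claim, we exchange parts of the two paths. Let $v=\gamma-\sigma$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, supported in $(t-\tau/2,t+\tau/2)$, with $\chi(t)=1$. Put
$$y_1=\sigma+\chi v,\qquad y_2=\gamma-\chi v,\qquad\psi=\chi(1-\chi).$$
Expanding and integrating by parts,
$$
\begin{aligned}
E(y_1)+E(y_2)-E(\sigma)-E(\gamma)&=-\int(\chi v)'\cdot((1-\chi)v)'\\
&=\int\Big[\big(\dot\chi^2+\tfrac12\ddot\psi\big)|v|^2-\psi|\dot v|^2\Big]\le Ch^2 .
\end{aligned}
$$
By Lemma 2(a), both $y_1$ and $y_2$ stay within $9h^2/4$ of $X$. All these energies are bounded by a constant, so (3) yields
$$E(\Pi y_1)+E(\Pi y_2)\le E(\sigma)+E(\gamma)+Ch^2 .$$
The path $\Pi y_2$ joins $a$ to $b$ in $X$, so $E(\Pi y_2)\ge E(\gamma)-h^2$. Take $\sigma'=\Pi y_1$. ∎

### C. Cost comparison and work

**Lemma 4 (Cost comparison).** *There is a constant $C_0$ such that at every level of Algorithm 1,*
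$$E^*\le U\le E^*+C_0h^2 .$$

*Proof.* Every path through the graph is feasible, so $U\ge E^*$. Fix an optimal geodesic $\sigma$ on $[0,T]$. We prove the upper bound together with the invariant $\sigma(t_i)\in R_i$, which holds initially.

By the invariant, each $Z_i$ contains a point $z_i$ within $h$ of $\sigma(t_i)$. For $0<i<K$, let $m_i\in S_i$ be the meeting point generated by $(z_{i-1},z_{i+1})$. Let $m_0=x_{\rm init}$ and $m_K=x_{\rm goal}$. Lemma 3 gives $|m_i-\sigma(t_i)|\le3h$. Therefore $|m_{i+1}-m_i|\le\tau+6h\le2\tau$, and $m_0,\dots,m_K$ is a path in the graph.

The modifications of $\sigma$ supplied by Lemma 3 occupy disjoint time intervals. Making all of them gives a feasible path of energy at most $E^*+CKh^2$ that visits $m_i$ at time $t_i$. Each edge $m_im_{i+1}$ has weight at most $h^2$ above the energy of the corresponding piece of this path. So the graph path has weight at most $E^*+C_0h^2$, with $C_0=(C+1)K$.

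This bounds $U$. Since $E^*\le U$, it also shows that every $m_i$ survives, which preserves the invariant. ∎

**Theorem 5 (Convergence rate of BMR\*).** *On every problem in $\mathcal P$, each path reported by BMR\* is feasible and each reported bound satisfies $\underline J\le J^*$. As $\varepsilon\to0$, the gap is at most $\varepsilon$ after work*
$$N_\varepsilon^4\;\varepsilon^{-1/2-o(1)} .$$
*In particular, on a nondegenerate problem the gap after work $n$ is at most $n^{-2+o(1)}$.*

*Proof.* Lemma 4 gives $\underline J\le J^*$. The reported path has length at most $\sqrt{2TU}$, so the gap at level $h$ is at most $2TC_0h^2/J^*\le Ch^2$.

Let $x\in S_i$ be a survivor. Some feasible $\gamma$ on $[0,T]$ has $\gamma(t_i)=x$ and $E(\gamma)\le E^*+2C_0h^2$. We have the identity
$$E(\gamma)=\frac{J(\gamma)^2}{2T}+\frac12\int_0^T\Big(|\dot\gamma|-\frac{J(\gamma)}T\Big)^2 .$$
It shows that $J(\gamma)\le J^*+Ch^2$. By Cauchy–Schwarz, it also shows that the length of $\gamma$ up to time $t_i$ is $c_i+O(h)$, where $c_i=J^*t_i/T$.

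Choose a sufficiently large constant $C_1$. Then the gap is at most $(C_1h)^2$. Also, the point of $\gamma$ at arc length $c_i$ lies in $\mathcal L(c_i,C_1h)$ and within $C_1h$ of $x$. Hence each set $Z_i$ at the next level has at most $CN(C_1h)$ points.

Consider the levels up to the first one with $C_1h\le\sqrt\varepsilon$. At each of them, $|Z_i|\le CN_\varepsilon$ and $|S_i|\le CN_\varepsilon^2$. A level therefore makes at most $CN_\varepsilon^4$ calls to Connect, and these dominate its work. Summing $h^{-1-o(1)}$ over the levels completes the proof. ∎

## V. Generic Problems Are Nondegenerate

A vector field $\omega$ defines the *warp* $\Phi_\omega(x)=x+\omega(x)$, which acts on $X$ and on both endpoints. Say that a problem has *slack* if it belongs to $\mathcal P(2,2\theta,L/2)$. Every regular problem has slack for a suitable choice of units, $\theta$ and $L$.

There is a small constant $c_0$ such that warps with $\|\omega\|_{C^2}\le c_0$ carry problems with slack into $\mathcal P$. For (A2) and (A3), this holds because the bi-Lipschitz constants are close to $1$. For (A1), it follows from [12, Thm. 4.19]: if $\Phi$, $\Phi^{-1}$ and $\nabla\Phi$ are Lipschitz on $\mathbb R^d$ with constants $M_1,M_2,M_3$, then $\Phi$ maps a set of reach at least $\rho$ to a set of reach at least $(M_1/\rho+M_3)^{-1}M_2^{-2}$.

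Let $\mathcal W_D$ be the space of trigonometric polynomial vector fields of degree at most $D$ and period $10L$ in each coordinate. Give it the $L^2$ norm $\|\cdot\|$ over a period cell.

We use the semiconcavity of the optimal value as a function of the perturbation. Concavity arguments of this kind are a classical route to generic uniqueness [18], and our estimate is a smoothed analysis in the sense of [19]. The main difficulty is to show that finitely many warps control the whole path.

### A. Finitely many warps identify a near-optimal path

In this section, paths have constant speed on $[0,1]$. The first variation of energy along a vector field $W$ is
$$S_W(\gamma)=\int_0^1\dot\gamma\cdot\nabla W(\gamma)\,\dot\gamma .$$
A *two-piece path* is a feasible concatenation of two shortest paths, with total length at most $J^*+1$.

**Lemma 6.** *There are constants $D_0$ and $C$ with the following property. Warp a problem with slack by $\Phi=\Phi_\omega$, where $\|\omega\|_{C^3}\le c_0$. For every optimal geodesic $\sigma$ and every two-piece path $\gamma$ of the warped problem,*
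$$\|\gamma-\sigma\|_\infty\le C\Big(\sqrt{E(\gamma)-E(\sigma)}+\max_{V\in\mathcal W_{D_0},\ \|V\|\le1}\big|S_{V\circ\Phi^{-1}}(\gamma)-S_{V\circ\Phi^{-1}}(\sigma)\big|\Big).$$

*Proof.* Suppose not. For each $j$, take a counterexample $\Phi_j,\sigma_j,\gamma_j$ to the inequality with $D_0=C=j$. The underlying problem may depend on $j$. Translate it so that its start is the origin. All the paths then lie in $B=B(0,L+2)$. Put
$$v_j=\gamma_j-\sigma_j,\qquad a_j=\|v_j\|_\infty>0,\qquad\eta_j=E(\gamma_j)-E(\sigma_j).$$
The $a_j$ are bounded and $\eta_j=o(a_j^2)$. Lemma 2(c) gives $\|\dot v_j\|_2=O(a_j)$.

By Lemma 2(b), the $\dot\sigma_j$ are uniformly Lipschitz and the $\dot\gamma_j$ have uniformly bounded variation. Along a subsequence we may therefore assume that:

- $\sigma_j\to\sigma$ in $C^1$, where $\dot\sigma$ is Lipschitz and $|\dot\sigma|=\nu\ge1/L$;
- $\gamma_j\to\gamma$ in $H^1$, where $\dot\gamma$ has bounded variation;
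- $a_j\to a=\|\gamma-\sigma\|_\infty$;
- $\Phi_j\to\Phi$ and $\Phi_j^{-1}\to\Phi^{-1}$ locally in $C^2$.

*All first variations agree.* We claim that
$$S_W(\gamma_j)-S_W(\sigma_j)=o(a_j)\qquad\text{for every }C^2\text{ field }W.\tag{4}$$
For any $C^2$ field $W$, this difference is at most $C\|W\|_{C^2(B)}\,a_j$ in absolute value. For the fields $V\circ\Phi_j^{-1}$, with $V$ a fixed trigonometric polynomial, it is $o(a_j)$ by the choice of counterexamples. The ball $B(0,L+3)$ lies inside a period cell, so on it we can approximate $W\circ\Phi$ in $C^2$ by such a $V$. This makes $\limsup_j\|V\circ\Phi_j^{-1}-W\|_{C^2(B)}$ arbitrarily small, and (4) follows.

*Position determines time.* In the $j$-th warped problem, the costs-to-come of $\sigma_j(t)$ and $\gamma_j(t)$ are both $\nu t+o(1)$, because $\eta_j\to0$. By Lemma 2(a), free points whose Euclidean distance tends to zero have costs-to-come whose difference tends to zero. Hence each point on the union of the two limit curves is visited at only one time. By compactness, this time is a continuous function of the point. In particular, $\sigma$ is injective.

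*Case 1: $a>0$.* Extend the time function to a continuous function $\vartheta$ on $\mathbb R^d$, so that $\vartheta(\sigma(t))=\vartheta(\gamma(t))=t$. By (4), $S_W(\gamma)=S_W(\sigma)$. If $W$ vanishes at the two common endpoints, integration by parts gives
$$\int_{(0,1)}W(\gamma)\cdot d\dot\gamma=\int_{(0,1)}W(\sigma)\cdot d\dot\sigma .$$
By uniform approximation, this extends to continuous $W$ vanishing at the endpoints. Take $W=w\circ\vartheta$, with $w$ continuous and compactly supported in $(0,1)$. We obtain $\ddot\gamma=\ddot\sigma$ as measures. Thus $\gamma=\sigma$, contradicting $a>0$.

*Case 2: $a=0$.* Along a further subsequence, $v_j/a_j$ converges uniformly and weakly in $H^1$ to some $u$ with $u(0)=u(1)=0$ and $\|u\|_\infty=1$. Expand (4) to first order, divide by $a_j$, and pass to the limit. This gives
$$\int\big[\dot u\cdot\nabla W(\sigma)\dot\sigma+\dot\sigma\cdot(\nabla W(\sigma)u)'\big]=0.$$
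Integrating by parts,
$$\int\big[\dot u\cdot\nabla W(\sigma)\dot\sigma-\ddot\sigma\cdot\nabla W(\sigma)u\big]=0.\tag{5}$$
By approximation, (5) holds for all $C^1$ fields $W$.

Next we show that $u\cdot\dot\sigma=0$. Lemma 2 gives $\ddot\sigma_j\cdot v_j\le Ca_j^2$ almost everywhere and $-\int\ddot\sigma_j\cdot v_j\le\eta_j$. Together these imply $\|\ddot\sigma_j\cdot v_j\|_1=O(a_j^2)$. Both paths have constant speed, so $2\dot\sigma_j\cdot\dot v_j+|\dot v_j|^2=2\eta_j$, and $\|\dot\sigma_j\cdot\dot v_j\|_1=O(a_j^2)$. Integrating $(\dot\sigma_j\cdot v_j)'$ gives $\dot\sigma_j\cdot v_j=O(a_j^2)$, as required.

Since $\sigma$ is an embedded $C^1$ arc, Whitney's extension theorem provides $\vartheta\in C^1(\mathbb R^d)$ with
$$\vartheta(\sigma(t))=t,\qquad\nabla\vartheta(\sigma(t))=\dot\sigma(t)/\nu^2.$$
For $W=w\circ\vartheta$ we have $\nabla W(\sigma)\dot\sigma=\dot w$ and $\nabla W(\sigma)u=0$. So (5) says that $\int\dot u\cdot\dot w=0$ for every $C^1$ function $w$. Hence $u=0$, a contradiction. ∎

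### B. The generic rate

**Theorem 7 (Dimension-independent exponent).** *Fix $D\ge D_0$. There are $\varrho_0,C>0$, depending only on $d,\theta,L,D$, such that the following holds. Take any problem with slack, let $0<\varrho\le\varrho_0$, and warp the problem by $\omega$ drawn uniformly from the ball $\|\omega\|\le\varrho$ of $\mathcal W_D$. For each $p\in(0,1)$, with probability at least $1-p$,*
$$N_0\le C(\varrho p)^{-d/2}.$$
*On this event, simultaneously for all small $\varepsilon$, BMR\* attains gap $\varepsilon$ with work*
$$C(\varrho p)^{-2d}\,\varepsilon^{-1/2-o(1)}.$$
*Almost surely, the warped problem is nondegenerate and the gap after work $n$ is at most $n^{-2+o(1)}$.*

*Proof.* Let $M=\dim\mathcal W_D$. Choose $\varrho_0\le1$ so that $\|\omega\|\le4\varrho_0$ implies $\|\omega\|_{C^3}\le c_0$.

Let $\Xi$ be the set of feasible paths of the unwarped problem on $[0,1]$ whose speed, not necessarily constant, is at most $4L$. It contains the preimages of all optimal geodesics and two-piece paths of the warped problems. For $\xi\in\Xi$, the function $e_\xi(\omega)=E(\Phi_\omega\circ\xi)$ is quadratic. Its gradient and Hessian are bounded uniformly for $\|\omega\|\le4\varrho_0$, and
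$$\nabla e_\xi(\omega)\cdot V=S_{V\circ\Phi_\omega^{-1}}(\Phi_\omega\circ\xi).\tag{6}$$
The optimal energy is $e=\min_\xi e_\xi$. Hence $G(\omega)=C\|\omega\|^2-e(\omega)$ is convex, with a bounded Lipschitz constant on $B(0,4\varrho)$.

Let $\mu$ be the nonnegative measure $\Delta G$, restricted to $B(0,3\varrho)$. Testing against a cutoff shows that its mass is at most $C\varrho^{M-1}$. By the Hardy–Littlewood maximal inequality, with probability at least $1-p$,
$$\mu(B(\omega,r))\le Ar^M\quad\text{for all }r>0,\qquad\text{where }A=\frac C{\varrho p}\ge\frac1\varrho .$$

Fix such an $\omega$. Subtract from $G(\omega+V)$ a supporting affine function at $V=0$, and call the result $H(V)$. It is convex and nonnegative, and $H(0)=0$. By Green's formula, its mean over the sphere of radius $r\le2\varrho$ is a constant multiple of
$$\int_0^r\mu(B(\omega,s))\,s^{1-M}\,ds\le Ar^2.$$
By convexity, $H(V)$ is at most the mean of $H$ over $B(V,\|V\|)\subset B(0,2\|V\|)$. So $H(V)\le CA\|V\|^2$ for $\|V\|\le\varrho$. It follows that, for some bounded vector $g$,
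$$e(\omega+V)\ge e(\omega)+g\cdot V-CA\|V\|^2\qquad(\|V\|\le\varrho).$$

Let $\xi\in\Xi$ and $\eta=e_\xi(\omega)-e(\omega)$. Since $e\le e_\xi$,
$$(g-\nabla e_\xi(\omega))\cdot V\le\eta+CA\|V\|^2\qquad(\|V\|\le\varrho).$$
Optimizing over $V$ gives $\|g-\nabla e_\xi(\omega)\|\le C\sqrt{A\eta}$ when $\eta\le A\varrho^2$. Otherwise $\sqrt{A\eta}\ge A\varrho\ge1$, and the same bound is trivial.

Apply this bound to the preimages of an optimal geodesic $\sigma$ and of a two-piece path $\gamma$. By (6) and Lemma 6,
$$\|\gamma-\sigma\|_\infty\le C\sqrt{A\,(E(\gamma)-E(\sigma))}.\tag{7}$$

Now let $x$ lie in a lens $\mathcal L(c,h)$ of the warped problem, with $h\le1$. Its cost-to-come lies in $[c-h^2,c]$. A two-piece path through $x$ has length at most $J^*+h^2$ and reaches $x$ at time $c/J^*+O(h^2)$. By (7), the whole lens lies within $C\sqrt A\,h$ of $\sigma(c/J^*)$. Thus $N(h)\le CA^{d/2}$, which is also trivially true for $h>1$. Theorem 5 gives the work bound, and letting $p\to0$ gives the last claim. ∎

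## VI. Lower Bounds

In this section, constants may depend on the problem.

**Theorem 8 (The exponent 2 is optimal).** *For each blocked problem in $\mathcal P$ there is $c>0$ such that, for all $n\ge1$:*

*(a) Every feasible polygonal path with $n$ segments has length at least $J^*+c/n^2$.*

*(b) If the problem has slack, then any $n$ point collision checks are consistent with a problem in $\mathcal P$ that has the same endpoints and optimal cost at most $J^*-c/n^2$. Hence every planner whose lower bounds are always valid on $\mathcal P$ has gap at least $c/n^2$ after $n$ checks, however it represents paths.*

*Proof.* (a) Otherwise there are constant-speed feasible polygons $\gamma_j$ on $[0,1]$, with $n_j$ segments and excess energies $\eta_j$, such that $n_j^2\eta_j\to0$. A subsequence converges uniformly to an optimal geodesic $\sigma$. Since the problem is blocked, $\sigma$ is not affine on some interval $I$ of length at most $1/(2L)$.

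Let $\sigma_j$ be a geodesic on $I$ with the endpoints of $\gamma_j|_I$. For large $j$ its speed is at most $2L$. Substituting it into $\gamma_j$ gives a feasible path, so Lemma 2(c) yields
$$\int_I|\dot\gamma_j-\dot\sigma_j|^2\le4\eta_j.$$
In particular, $\sigma_j\to\sigma$ uniformly on $I$. Hence there is $b>0$ such that, for large $j$, some coordinate $g$ of $\dot\sigma_j$ ranges over an interval of length at least $b$.

The function $g$ is $4L^2$-Lipschitz. The same coordinate of $\dot\gamma_j$ takes values in a set $Y$ of at most $n_j$ numbers. Therefore
$$4\eta_j\ge\int_I\operatorname{dist}(g,Y)^2\ge\frac1{4L^2}\int_{g(I)}\operatorname{dist}(y,Y)^2\,dy\ge\frac{b^3}{48L^2n_j^2},$$
a contradiction.

(b) Let $\sigma$ be an optimal geodesic of unit speed, and let $\kappa=\int|\ddot\sigma|>0$. For small $r$, let $s_j$ run over the multiples of $5r$ in $[5r,J^*-5r]$. By Lemma 2(a), the balls $B_j=B(\sigma(s_j),r)$ are disjoint and miss the endpoints. Also, $\sigma(t)\in B_j$ implies $|t-s_j|\le2r$.

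Let $\beta_j$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported in $B_j$ and equal to $1$ on the concentric ball of radius $r/2$. Put $b_j=\int\beta_j(\sigma)\,\ddot\sigma$, so that $|b_j|\le4r$.

For continuous $g$, Riemann sums give
$$\liminf_{r\to0}\sum_j\Big|\int\beta_j(\sigma)\,g\Big|\ge\frac15\int|g|.$$
Since $\sum_j\beta_j\le1$, this extends to integrable $g$. Hence $\sum_j|b_j|\ge\kappa/6$ for all $r\le r_0$, for some $r_0>0$.

Take $r=\min\{r_0,\kappa/48\}/n$. Discard the balls that contain a checked point, and those with $b_j=0$. The remaining indices satisfy $\sum|b_j|\ge\kappa/12$. Summing over them, define
$$\omega=\alpha r^2\sum\beta_j\,\frac{b_j}{|b_j|}.$$
Then $\|\omega\|_{C^2}\le C\alpha$, and
$$E(\Phi_\omega\circ\sigma)-E(\sigma)=-\int\ddot\sigma\cdot\omega(\sigma)+\tfrac12\int|\nabla\omega(\sigma)\dot\sigma|^2\le-\frac{\alpha\kappa r^2}{12}+C\alpha^2r^2 .$$
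For a small constant $\alpha$, the warped problem lies in $\mathcal P$ and its optimal cost is at most $J^*-c/n^2$. The bijection $\Phi_\omega$ fixes the endpoints and every checked point, so no answer changes. ∎

**Corollary 9 (Uniform sampling).** *Consider a blocked, nondegenerate problem in $\mathcal P$. Suppose a planner returns a feasible polygon whose interior vertices are among $n$ independent samples from a fixed bounded density, as PRM\*, FMT\* and BFMT\* do. For $0<\varepsilon\le1$, the probability that its length is at most $J^*+\varepsilon$ is at most $Cn\varepsilon^{d/2}$.*

*Proof.* Let $h=\sqrt\varepsilon$. Every point of a feasible path of length at most $J^*+h^2$ is within $2h$ of a lens $\mathcal L(c,h)$ with $c$ a multiple of $h$. All such paths therefore lie in a fixed union of $O(N_0/h)$ balls of radius $3h$. The expected number of samples in this union is $O(nh^{d-1})$. After removing loops, Theorem 8(a) shows that the polygon needs at least $c'/h$ distinct samples there, for some $c'>0$. Apply Markov's inequality. ∎

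**Remark (Genericity is needed).** Let $d\ge3$, let the only obstacle be an open ball of radius $2$, and place the endpoints at antipodal points of its boundary. There are on the order of $r^{2-d}$ optimal half-circles whose middle thirds are more than $2r$ apart. For $r=c\,n^{-1/(d-2)}$, one of these thirds has no checked point within distance $r$. Applying the warp from Theorem 8(b) along it forces a gap of order $n^{-2/(d-2)}$. So no planner certifies with a dimension-independent exponent on *all* regular problems.

## VII. The Local Planner

It remains to prove Proposition 1. We reduce a short query to a convex problem with a chain structure, and solve that problem with almost linear work.

### A. A lazy solver for convex chains

Step 2 below is a deterministic, fixed-dimension variant of the method of Dong, Jiang, Lee, Padmanabhan and Ye [20]. The use of inner approximations and of polar volume as a potential is theirs. For constraints with explicit barriers, nearly linear time follows from [21]. We give a full proof because only approximate function values are available here.

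We use Vaidya's cutting-plane theorem [22] in the following form. Given $r\in(0,1/2)$, a deterministic algorithm proposes $O(M\log(M/r))$ points of $\mathbb R^M$, one at a time, using $(M\log(1/r))^{O(1)}$ operations. If each proposal is answered by a half-space that excludes it, then the intersection of these half-spaces with $[-3,3]^M$ contains no ball of radius $r$.

**Lemma 10.** *Let $Q\subset\mathbb R^d$ be a cube of side at most $1$. Let $f_0,\dots,f_{m-1}:Q^2\to\mathbb R$ be convex and $\Lambda$-Lipschitz in each argument, with $\Lambda\ge1$. Suppose each can be evaluated to any accuracy $\eta'$ with work polylogarithmic in $m\Lambda/\eta'$. Fix $x_0,x_m\in Q$ and $\eta\le1$ with $\Lambda/\eta\le m^{O(1)}$. Then an $\eta$-minimizer of $\sum_if_i(x_i,x_{i+1})$ over $x_1,\dots,x_{m-1}\in Q$ can be found deterministically with work $m^{1+o(1)}$.*

*Proof.* Write $\ell=\log m$. Steps 1 and 2 apply to any accuracy $\eta\ge m^{-O(1)}$.

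*Step 1: affine minorants from values.* A convex Lipschitz function of one variable can be minimized by trisection. If values have error $\eta'$, convexity shows that discarding a third raises the minimum by at most $2\eta'$. Nesting this search over the coordinates minimizes a convex function on a cube of fixed dimension. Accuracy $\eta$ requires $\ell^{O(1)}$ values of accuracy $\eta/\ell^{O(1)}$.

For $f=f_i$ and $y\in Q^2$, consider the concave function
$$q\mapsto\min_{y'\in Q^2}\big[f(y')+q\cdot(y-y')\big].$$
Its maximum over $q\in[-\Lambda,\Lambda]^{2d}$ is $f(y)$, attained at a subgradient. Two nested searches therefore give an affine function $A\le f$ on $Q^2$ with $A(y)\ge f(y)-\eta$. Call it an *$\eta$-minorant at $y$*.

*Step 2: a chain of $k\le m$ links needs $O(k\ell^2)$ minorants and $(k\ell)^{O(1)}$ further operations.* Shift and rescale so that $Q=[-1,1]^d$, $|f_i|\le1$, and each $f_i$ is $1$-Lipschitz. Rescale $\eta$ accordingly, and let $F^*$ be the minimum.

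For a level $v\in[-k,k]$, we either find a point of value at most $v+2\eta$ or establish that $F^*>v-\eta$. Bisection on $v$ then gives a minimizer and the minimum to accuracy $O(\eta)$.

Use variables $z=(x_1,\dots,x_{k-1},e_0,\dots,e_{k-1})$ in the box $\mathcal B=Q^{k-1}\times[-3,3]^k$. If $F^*\le v-\eta$, then the convex set
$$\mathcal S=\Big\{z\in\mathcal B:\ e_i\ge f_i(x_i,x_{i+1})\text{ for all }i,\ \ \sum e_i\le v\Big\}$$
contains a ball of radius $\eta/(Ck)$.

Let $z^i=(x_i,x_{i+1},e_i)$, with fixed endpoints omitted. Its dimension $D=D_i$ is at most $2d+1$. Let $\mathcal K_i$ be the part of the corresponding box where $e_i\ge f_i-\eta/k$.

We maintain a point $w\in\mathcal B$, a number $\zeta$, and polytopes $P_i\subset\mathcal K_i$ with $w^i\in\operatorname{int}P_i$. Initially, $w$ has all $x_i=0$ and all $e_i=2$, the polytope $P_i$ is the part of its box where $e_i\ge1$, and $\zeta=1$.

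Run Vaidya's algorithm with $r=\eta/(Ck)$. If a proposal $z$ violates a box constraint or the constraint $\sum e_i\le v$, answer with that constraint. Otherwise, repeat the following.

1. Let $[-\alpha_i,\beta_i]=\{t:\ w^i+t(z^i-w^i)\in P_i\}$, and set
$$s_i=\max\Big\{0,\ 2\beta_i-1,\ \frac{\beta_i-D_i\alpha_i}{D_i+1}\Big\}.$$
If $z^i=w^i$, set $s_i=\infty$.
2. Put $s=\min\{1/2,\min_is_i\}$. Update $w\leftarrow w+s(z-w)$ and $\zeta\leftarrow(1-s)\zeta$. If $\zeta\le\eta/(3k)$, output $w$ and stop.
3. If $s=s_i$ for some $i$, pick one such $i$. Compute an $(\eta/k)$-minorant $A$ of $f_i$ at the pair $(x_i,x_{i+1})$ of $z$. If $z$ violates $e_i\ge A(x_i,x_{i+1})$, answer with this half-space and await the next proposal. Otherwise $z^i\in\mathcal K_i$, and we replace $P_i$ by $\operatorname{conv}(P_i\cup\{z^i\})$.

We always have $s<\beta_i$, so $w^i$ remains interior. Every answer contains $\mathcal S$. Hence, if the proposals run out, then $F^*>v-\eta$.

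An output $w$ is a convex combination of the initial point, with weight $\zeta$, and of proposals satisfying $\sum e_i\le v$. It thus has $\sum e_i\le v+\eta$. Since $w^i\in\mathcal K_i$, its objective value is at most $v+2\eta$.

To count the enlargements of $P_i$, consider the polar body $B=(P_i-w^i)^\circ$ and the potential $\Psi=\log\operatorname{vol}B$. Initially $\Psi=O(1)$. It is always at least $-O(1)$, because $P_i$ stays bounded.

Fix one pass through the loop, drop the index $i$ from $\alpha,\beta,D$, and let $\Delta=z^i-w^i$ before the move. When the point has moved to $w^i+t\Delta$, the functional $y\mapsto y\cdot\Delta$ ranges over
$$\Big[-\frac1{\alpha+t},\ \frac1{\beta-t}\Big]$$
on the current polar body. A further move by $t'\Delta$ transforms this body by $y\mapsto y/(1-t'y\cdot\Delta)$, whose Jacobian is $(1-t'y\cdot\Delta)^{-D-1}$. So $d\Psi/dt=(D+1)\,\bar y\cdot\Delta$, where $\bar y$ is the centroid. The centroid of a convex body is at least a fraction $1/(D+1)$ of the width away from each supporting hyperplane. Therefore
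$$\frac{d\Psi}{dt}\le\frac D{\beta-t}-\frac1{\alpha+t}.$$

For $0\le t<s_i$, the definition of $s_i$ shows that either the right side is negative or $1-t<2(\beta-t)$. In both cases $d\Psi/dt\le2D/(1-t)$. All moves together thus increase $\Psi$ by at most $2D\log(1/\zeta)=O(\ell)$.

Now consider an enlargement, which happens at $t=s_i$. Let $\Gamma=1/(\beta-t)$ be the maximum of the functional. By the definition of $s_i$, its minimum is at least $-D\Gamma$, and $1/(1-t)\le\Gamma/2$. The enlargement removes from $B$ all points with $y\cdot\Delta>1/(1-t)$. Up to a null set, these include the copy of $B$ shrunk by the factor $1/(2D+2)$ about a maximizer. So $\Psi$ drops by at least a positive constant.

Each $P_i$ is therefore enlarged $O(\ell)$ times. It has $O(\ell)$ vertices, and its chords cost $\ell^{O(1)}$ operations to compute. There are also $O(k\ell)$ answers and $O(\ell)$ passes with $s=1/2$. Including the bisection on $v$, this proves Step 2.

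*Step 3: recursion.* Let $q=\lceil\sqrt\ell\,\rceil$ and $k=\lceil m^{1/q}\rceil$. Split the chain into at most $k$ consecutive blocks of nearly equal size. The minimum over the interior variables of a block is a convex function of its two endpoints, and is $\Lambda$-Lipschitz in each. Apply Steps 1 and 2 to these functions, evaluating them recursively. One further recursive call per block recovers a minimizer.

The recursion has depth at most $q$. The required accuracy shrinks by a factor $k\ell^{O(1)}$ per level, so it remains $m^{-O(1)}$. The work at height $j$ satisfies
$$W_j\le k\,\ell^{O(1)}\,W_{j-1}+(k\ell)^{O(1)} .$$
Since $k^q\le2^qm$, we obtain $W_q\le m\exp(O(\sqrt\ell\log\ell))=m^{1+o(1)}$. ∎

### B. Proof of Proposition 1

*An inward direction.* Put $R=\theta/32$ and $r_1=\theta R/8$. Take a cubic lattice of covering radius $r_1$, and check its $O(1)$ points in $B(a,2R)$. By (A2), there is a lattice point $c\in B(a,R)$ such that all lattice points in $B(c,4r_1)$ are free. Choose any such $c$ and set $u=(c-a)/r_1$. Then $|u|\le\kappa:=8/\theta$.

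Let $y\in B(a,r_1/4)\setminus X$, and write $p=\Pi y$ and $\mathbf n=\mathbf n(y)$. Note that $|p-a|\le r_1/2$. Some free lattice point $g$ is within $r_1$ of $c+3r_1\mathbf n$. By (1),
$$\mathbf n\cdot(c-p)+2r_1\le\mathbf n\cdot(g-p)\le\tfrac12(2R)^2=r_1/2 .$$
Thus $\nabla\delta(y)\cdot u\le-1$. For a constant $r>0$, it follows that
$$\delta(y+tu)\le\max\{\delta(y)-t,\,0\}\qquad\text{whenever }|y-a|\le r,\ 0\le t\le r.\tag{8}$$

*A computable penalty.* Move the origin to $a$. Let $Q$ be a cube centered there, of a constant size small enough that (8) applies in all uses below. On $Q$, define
$$\phi(y)=\min\{t\ge0:\ y+tu\in X\}.$$
Then $\phi\le\delta\le\kappa\phi$. By (8), bisection evaluates $\phi$ to accuracy $\eta'$ with $O(\log(1/\eta'))$ collision checks.

Applying (8) at $y'+\phi(y)u$ shows that $\phi(y')\le\phi(y)+|y-y'|$, so $\phi$ is $1$-Lipschitz. Next apply Lemma 2(a) to the free points $y+\phi(y)u$ and $y'+\phi(y')u$, and then use (8). This gives
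$$\phi((1-t)y+ty')\le(1-t)\phi(y)+t\phi(y')+t(1-t)(1+\kappa)^2|y-y'|^2 .$$
Set $\lambda=55\kappa$ and $\mu=\lambda(1+\kappa)^2$. Then $\lambda\phi+\mu|\cdot|^2$ is convex on $Q$. Choose $\tau\le1/8$ so small that
$$B(0,20\tau)\subset Q,\qquad2\lambda\tau\le1,\qquad2(\mu+2)\tau\le\tfrac12.$$

For an integer $m\ge2$, put $s=\tau'/m$, $x_0=a$ and $x_m=b$. For $x_1,\dots,x_{m-1}\in Q$, define
$$F(x)=\sum_{i=0}^{m-1}\Big(\frac{|x_{i+1}-x_i|^2}{2s}+s\lambda\,\phi(x_i)\Big).$$

*The penalty is exact.* Sampling a geodesic from $a$ to $b$ shows that
$$\min F\le\frac{J(a,b)^2}{2\tau'}\le8\tau'.$$
Let $x$ be a minimizer. Its polygon has length at most $4\tau'$, so the points $x_i$ and $\Pi x_i$ are interior to $Q$. Varying a single $x_i$ gives $|x_{i+1}-2x_i+x_{i-1}|\le\lambda s^2$. The mean velocity has norm at most $2$, and $\lambda\tau'\le1$. Hence $|x_{i+1}-x_i|\le3s$.

Replace each $x_i$ by $\Pi x_i$. By (2), the quadratic part of $F$ grows by at most $54s\sum\delta(x_i)\le54\kappa s\sum\phi(x_i)$. The penalty falls by $55\kappa s\sum\phi(x_i)$. Minimality forces every $x_i$ to lie in $X$.

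*The problem is a convex chain.* Let $w_i=(\mu+2)\,is\le1/2$, and define
$$f_i(y,z)=\frac{|z-y|^2}{2s}+s\lambda\phi(y)+w_{i+1}|z|^2-w_i|y|^2 .$$
The added terms telescope, so $\sum f_i(x_i,x_{i+1})$ differs from $F$ by a constant. With $\xi=z-y$ and $w=w_{i+1}$,
$$f_i-s|y|^2=s\big(\lambda\phi(y)+\mu|y|^2\big)+\Big[s|y|^2+2w\,y\cdot\xi+\Big(\frac1{2s}+w\Big)|\xi|^2\Big].$$
The bracket is a nonnegative quadratic form, because $w^2\le1/2$. Thus each $f_i$ is convex, and so is $F-s\sum|x_i|^2$. The $f_i$ are $O(m)$-Lipschitz.

Lemma 10 finds $\tilde x$ with $F(\tilde x)\le F(x)+s^5$, using work $m^{1+o(1)}$. Strong convexity gives $|\tilde x_i-x_i|\le s^2$ for every $i$.

*A collision-free polygon.* Shift each interior vertex $\tilde x_i$ by $10s^2u$, and let $\gamma$ be the resulting polygon with time step $s$. Consider the point at fraction $t$ of a segment of the unshifted polygon. Let $\beta\in\{t,1-t,1\}$ be the total weight it gives to interior vertices. By Lemma 2(a) applied to the points $x_i$, its distance from $X$ is at most
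$$9t(1-t)s^2+\beta s^2\le10\beta s^2 .$$
The shift moves it by $10\beta s^2u$, so (8) places it in $X$. Thus all of $\gamma$ is collision-free.

The shift changes the energy of the first and last segments only, each by $O(s^2)$. Therefore
$$E(\gamma)\le\frac{J(a,b)^2}{2\tau'}+Cs^2.$$
Taking $m=\lceil C/h\rceil$ completes the proof. ∎

## VIII. Conclusion

For almost every small warp of a regular problem, BMR\* finds and certifies a globally near-optimal path at the rate $n^{-2+o(1)}$, in every fixed dimension. On blocked problems, this matches the cost of writing down a polygon of that accuracy, up to the $o(1)$ term. Two wavefronts can therefore change the convergence exponent when they are used to place the samples.

The results are asymptotic, and we report no experiments. The degree $D_0$ and the constant in Theorem 7 come from a compactness argument and are not explicit. It remains open to make them explicit, to find the best dependence on $N_\varepsilon$, and to treat sharp obstacle edges and differential constraints.
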